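# Tuning a Quasi-dynamic Traffic Light at a Single Intersection Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geng and Cassandras control a two-road intersection with one queue threshold per road and tune the minimum and maximum green times by gradient descent. We show that no tuning algorithm can have a constant-factor guarantee for this controller. We use their fluid model with the thresholds, departure rates and parameter ranges of their experiments. The initial state is fixed, and the arrival rates are deterministic, periodic, piecewise constant and known exactly. For every integer $K\ge2$, finding green times whose long-run average backlog is within a factor $K$ of an attainable target is equivalent to the halting problem. The problem stays undecidable when the period is fixed and the target is met throughout one of two known boxes of parameters. The optimal cost cannot be approximated within any constant factor either. For a finite horizon written in binary, both tasks are EXPTIME-hard. The proof shows that two queues which never exceed their thresholds can simulate any Turing machine, exactly, for an open set of green times.

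## I. Introduction

In the Traffic Light Control (TLC) problem, green time is divided between competing flows so that queues stay short. A static controller repeats a fixed cycle, whereas a dynamic one observes the queues in full. The *quasi-dynamic* controller of Geng and Cassandras [1] lies between the two. It sees only whether each queue has reached a threshold, and it uses these two bits to end each GREEN phase between a minimum and a maximum length.

In [1], the four lengths are adjusted with gradient estimates obtained by Infinitesimal Perturbation Analysis (IPA). In simulations the resulting costs are comparable to those found by exhaustive search. Later work applies the method to the thresholds [2], to pedestrian flows [3] and to networks [4]. The model of [1] allows arbitrary piecewise continuous flow rates. With only two queues and four parameters, one might hope that a better estimator or a global search would give a performance guarantee in the same generality.

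Known lower bounds for queueing control do not exclude this. Papadimitriou and Tsitsiklis [5] prove EXPTIME-completeness for optimization over all policies of a multiclass network that is part of the input. The closest earlier results are those of Gamarnik [6] and of Gamarnik and Katz [7], who show that stability of deterministic queueing systems is undecidable. They build a counter machine into the policy or the network, and they store its counters in unbounded queues. Small switched flow systems can be chaotic [8]. Low-dimensional piecewise affine and hybrid systems can simulate Turing machines [9]–[11], but there the dynamics are designed for the purpose.

In this paper the system and the policy are those of [1], and only the arrival rates are chosen. We prove that, for exactly known periodic arrivals and a fixed initial state, approximate tuning is undecidable for the long-run cost. It is EXPTIME-hard for the finite-horizon cost of [1] when the horizon is written in binary. We know of no earlier undecidability result for this controller, or for any two-queue, one-server system under a fixed threshold rule.

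Simulating a machine at one parameter value would not be enough, because a tuning algorithm may choose another. We therefore need two further steps. First, we construct traffic that cancels the effect of the green times exactly, so that the same computation runs on an open set of parameters. Second, we construct traffic that makes every parameter outside this set expensive, whatever the trajectory. The encoding of a tape by a point of the plane is Moore's [9]. Extending such an encoding to an invertible planar map is also a step in [12]. Undoing a computation after using its result is Bennett's device [13].

Section II fixes the model and the computational problems. Section III constructs the traffic patterns. Section IV proves the lower bounds and a matching upper bound for long-run tuning. Section V discusses their scope.

## II. Problem Formulation

### A. Quasi-dynamic Control

Roads $1$ and $2$ have queue contents $x_1(t)$ and $x_2(t)$ and receive GREEN alternately. As in the experiments of [1], both thresholds equal $8$, and the parameter $\theta=(\theta_{1,1},\theta_{1,2},\theta_{2,1},\theta_{2,2})$ ranges over
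$$\Theta=\{\theta:\ 10\le\theta_{i,1}\le20,\ \ \theta_{i,1}\le\theta_{i,2}\le40,\ \ i=1,2\}.$$
With $j\ne i$, a GREEN phase of road $i$ that starts at time $t_0$ ends at
$$\min\big\{t_0+\theta_{i,2},\ \inf\{t\ge t_0+\theta_{i,1}:\ x_i(t)<8\le x_j(t)\}\big\}.\tag{1}$$
Throughout, we write $\varphi_i=\theta_{i,2}-30$.

### B. System Dynamics

Both departure rates equal $1$, again as in [1]. A *profile* is a periodic, piecewise constant pair of arrival rates $\alpha_1,\alpha_2$ with values in $[0,1]$. Its period, breakpoints and values are rational, and it is specified by listing the finitely many pieces of one period. The queues obey
$$\dot x_i=\begin{cases}\alpha_i&\text{if road $i$ is RED},\\ \alpha_i-1&\text{if road $i$ is GREEN and }x_i>0,\\ 0&\text{otherwise.}\end{cases}$$
Thus a queue is nondecreasing during RED and nonincreasing during GREEN. At time $0$ a GREEN phase of road 1 starts, and $x(0)=(0,3)$.

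### C. Objective Function

Define
$$J_T(\theta)=\frac1T\int_0^T(x_1+x_2)\,dt,\qquad J(\theta)=\limsup_{T\to\infty}J_T(\theta),\qquad J^*=\inf_{\theta\in\Theta}J(\theta).$$
For a fixed integer $K\ge1$ we consider two problems. The input of each is a profile and a rational $\eta>0$.

- **$K$-tuning.** Given that $J\le\eta$ on a subset of $\Theta$ with nonempty interior, output a rational $\theta\in\Theta$ with $J(\theta)\le K\eta$.
- **$K$-evaluation.** Given that either $J^*\le\eta$ or $J^*>K\eta$, decide which holds.

The finite-horizon versions use $J_T$, with an integer $T$ added to the input in binary. Any algorithm that outputs a rational $\theta$ with $J(\theta)\le KJ^*$ solves $K$-tuning. The experiments in [1] weight the queues by numbers between 1 and 10. This changes costs by a factor of at most 10, so it does not affect lower bounds that hold for every $K$.

## III. Computing with Switching Times

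A *PL function* is a continuous piecewise linear function on $\mathbb R$ with finitely many pieces and rational data.

### A. Review of Reversible Machines

We use deterministic one-tape machines in which each rule changes the state and either rewrites the scanned letter or moves the head without reading. Determinism means that two distinct rules leaving the same state are rewriting rules that read different letters. The machine is *reversible* if two distinct rules entering the same state are rewriting rules that write different letters.

We use the following known result. It combines Bennett's simulation [13] with the reduction to one tape [14], which can be done with quadratic slowdown [15].

**Fact.** *For every deterministic Turing machine $\mathcal T$ there is a reversible one-tape machine with two final states, $q_{\rm acc}$ and $q_{\rm rej}$, that have no outgoing rules. Started on a polynomial-time encoding of $\omega$, it accepts, rejects or runs forever as $\mathcal T$ does on $\omega$. Its running time is polynomial in $|\omega|$ and in the running time of $\mathcal T$.*

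### B. State and Event Time Offsets

We describe profiles through a *nominal schedule* of phases, assigned alternately to the two roads. Each phase has a nominal length $\ell$ and volumes $(m_1,m_2)$, which arrive between its nominal start and its nominal end.

The *window* of a nominal switching time $\bar t$ is $[\bar t-1,\bar t+1]$. In windows both rates equal $1/2$ unless stated otherwise. Between the two windows of a phase, the rates are the constants that give the prescribed volumes. If $2\le m_i\le\ell-2$, the constant for road $i$ lies in $[0,1]$ for any window rates in $[0,1]$.

We use five types of phase. The last column gives the nominal content $\bar x_2$ of queue 2 at the start and the end.

| Phase | GREEN road | $\ell$ | $(m_1,m_2)$ | $\bar x_2$ |
|---|---|---|---|---|
| $\mathsf A$ | 1 | 30 | $(2,2)$ | $3\to5$ |
| $\mathsf B$ | 2 | 25 | $(8,23)$ | $5\to3$ |
| $\mathsf C$ | 1 | 25 | $(21,5)$ | $3\to8$ |
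| $\mathsf D$ | 2 | 25 | $(4,20)$ | $8\to3$ |
| $\mathsf E$ | 2 | 30 | $(2,28)$ | $5\to3$ |

Suppose the switch scheduled for $\bar t$ occurs at $\bar t+u$. Define $v$ by
$$x_2(\bar t+u)=\bar x_2+v-u+\int_{\bar t}^{\bar t+u}\alpha_2\,dt,\tag{2}$$
and call $(u,v)$ the *offset* at this switch. The initial offset is $(0,0)$. Since $0\le\alpha_2\le1$,
$$|x_2(\bar t+u)-\bar x_2-v|\le|u|.\tag{3}$$
Flow balance for queue 2 relates the offsets $(u,v)$ and $(u',v')$ at the two ends of a phase:
$$v'=\begin{cases}v+u'-u&\text{for a phase of road 1},\\ v&\text{for a phase of road 2 in which }x_2>0.\end{cases}\tag{4}$$

We form three kinds of *blocks*. The first two are $\mathsf Q=\mathsf{AE}$ and $\mathsf M=\mathsf{ABCD}$.

The third, $\mathsf W_f$, is defined for each increasing PL bijection $f$. Put $\tilde f=\max(-1,\min(1,f))$ and $c=1/\max(1,\operatorname{Lip}f)$, and measure time from the nominal start of the block. Then $\mathsf W_f$ is $\mathsf{AB}$ with the following changes on road 1:

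- $\alpha_1(30+s)=c\tilde f'(s)$ and $\alpha_1(55+s)=c$ for $|s|\le1$;
- the volume in phase $\mathsf B$ is $8-c\tilde f(0)\in[7,9]$.

Every block starts with a phase of road 1, and it starts and ends with $\bar x_2=3$. Blocks can therefore be concatenated in any order.

**Lemma 1.** *Let $\theta\in\Theta$. Suppose a block is entered with $x_1\le8$ and offset $(u,v)$, where $|u|,|v|,|\varphi_1|,|\varphi_2|\le1/20$. Put $s=u+\varphi_1$ and $y=v+\varphi_1$. For $\mathsf W_f$, assume also that $|f(s)|\le1/20$. Then neither queue exceeds $8$ in the block, and the final offset is*
$$\mathsf Q:\ (s+\varphi_2,\ y),\qquad \mathsf W_f:\ (f(s),\ y),\qquad \mathsf M:\ (3s-4y,\ s-y).$$

*Proof.* Note that $\theta_{i,1}\le20$ and $\theta_{i,2}>29$. Hence a phase in which the threshold condition of (1) first holds at an age between 24 and 26 ends at that moment. We examine the phases in turn.

**Case (1): phase $\mathsf A$.** By (3) and (4), $x_2<6$ up to the maximum green time. The phase therefore lasts $\theta_{1,2}$ and ends with offset $(s,y)$. Road 1 has at most $8+4$ units to clear, so $x_1=0$ at the end.

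**Case (2): phase $\mathsf E$.** Here $x_1\le4$, so the phase lasts $\theta_{2,2}$. The final offset is $(s+\varphi_2,y)$.

**Case (3): phase $\mathsf B$.** In $\mathsf W_f$, while road 1 is RED and $|u'|\le1$,
$$x_1(55+u')=8-c\tilde f(0)-c\big(\tilde f(s)-\tilde f(0)\big)+cu'=8+c\big(u'-f(s)\big).$$
So $x_1$ first reaches 8 at $u'=f(s)$, and the final offset is $(f(s),y)$. In $\mathsf M$ the corresponding expression is $8+(u'-s)/2$, and the final offset is $(s,y)$.

**Case (4): phase $\mathsf C$.** By (2), $x_2(80+u')=8+y-s+u'/2$ in the final window. This first reaches 8 at $u_1=2(s-y)$. At that time $x_1=4+(s-u_1)/2\in(0,8)$, so the light switches. By (4), the final offset is $(u_1,s-y)$.

**Case (5): phase $\mathsf D$.** In the final window,
$$x_1(105+u')=8+(s-u_1)/2+(u'-u_1)/2.$$
This first reaches 8 at $u'=2u_1-s=3s-4y$. The final offset is $(3s-4y,s-y)$.

In Cases (2), (3) and (5), inequality (3) puts the computed final value of $x_2$ in $(2,4)$. Queue 2 is nonincreasing in these phases. It therefore stays positive, as (4) requires, and it is below its threshold at the switch. All time offsets are at most $0.7$ in absolute value. The phases in Cases (3)–(5) last between 24 and 26. ∎

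### C. Programs

For an integer $N\ge1$, introduce the scaled variables
$$(U,V)=N(u,v),\qquad \psi_i=N^2\varphi_i.$$
A *program* is a finite sequence of instructions of the following kinds:

- **(I1)** $U\leftarrow f(U)$, where $f$ is an increasing PL bijection;
- **(I2)** $V\leftarrow V+h(U)$, where $h$ is a PL function;
- **(I3)** $(U,V)\leftarrow(-V,U)$;
- **(I4)** $U\leftarrow U\pm\psi_i$.

Each instruction is undone by at most three instructions. Conjugation by (I3) gives the analogues of (I1), (I2) and (I4) with $U$ and $V$ exchanged.

**Lemma 2.** *For every program, every bound $B$ and all sufficiently large $N$, there is a sequence of blocks with the following property. If $\theta\in\Theta$, and the sequence is entered with $x_1\le8$ and $|U|,|V|,|\psi_1|,|\psi_2|\le B$, then it applies the program to $(U,V)$, and neither queue exceeds $8$. The number of blocks per instruction is bounded by an absolute constant.*

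*Proof.* Put
$$M=\begin{pmatrix}3&-4\\1&-1\end{pmatrix},\qquad \Delta_\lambda=\begin{pmatrix}\lambda&0\\0&1\end{pmatrix},\qquad L_a=\begin{pmatrix}1&0\\a&1\end{pmatrix}.$$

**Step 1: cancelling the green times.** Write $\mathsf W_\lambda$ for the block with $f(s)=\lambda s$. By Lemma 1, the sequence $\mathsf W_{1/2},\mathsf M,\mathsf W_2,\mathsf M$ acts on $\sigma=(u,v)$ as an affine map with linear part
$$R=M\Delta_2M\Delta_{1/2}=\begin{pmatrix}7&-20\\5/2&-7\end{pmatrix},\qquad R^2=-\mathrm{Id}.$$
Running this sequence twice gives $\iota(\sigma)=-\sigma+\varphi_1e$ for a fixed vector $e$. Every translation $\tau$ satisfies $\iota\tau\iota=\tau^{-1}$. (This is the refocusing principle of spin echoes [16].)

The blocks $\mathsf W_1$ and $\mathsf Q$ act as translations, so we can invert both without knowing $\theta$. Placing the inverse of $\mathsf W_1$ before a block removes the shift by $(\varphi_1,\varphi_1)$ in Lemma 1. Sequences of bounded length therefore realize the *elementary maps*
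$$F_f(u,v)=(f(u),v),\qquad M,\qquad \sigma\mapsto\sigma\pm(\varphi_1,\varphi_1),\qquad \sigma\mapsto\sigma\pm(\varphi_2,0).$$

The last block in the sequence for $F_f$ is $\mathsf W_f$, entered at $(u-\varphi_1,v-\varphi_1)$. All other blocks in these sequences come from a fixed finite list and act linearly on $(u,v,\varphi_1,\varphi_2)$. Hence there is an absolute $r>0$ with this property: Lemma 1 applies to every block whenever $\varphi_1$, $\varphi_2$ and all coordinates of the input and output of the elementary map are at most $r$ in absolute value.

**Step 2: building the instructions.** In scaled variables, the elementary maps are all the $F_f$ (use $s\mapsto f(Ns)/N$), the matrix $M$, and the translations by $\pm(\psi_1/N,\psi_1/N)$ and $\pm(\psi_2/N,0)$. This gives (I1).

Since $R^4=\mathrm{Id}$, we also have $M^{-1}=\Delta_2M\Delta_{1/2}R^3$. Direct multiplication gives
$$(M\Delta_{2/3})\,M\,(M\Delta_{2/3})^{-1}=L_{1/6},$$
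so $L_{1/6}$ and $L_{-1/6}$ are available. The map $F_f^{-1}L_{\pm1/6}F_f$ adds $\pm f(U)/6$ to $V$. Every PL function $h$ equals $(f_1-f_2)/6$ for two increasing PL bijections: take $f_2(U)=\lambda U$ and $f_1=6h+f_2$ with $\lambda=1+6\operatorname{Lip}h$. This gives (I2).

The identity
$$\Delta_{1/4}\,L_{-1/4}\,M\,L_{3/4}\,\Delta_4=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$$
gives (I3).

Applying $L_1$, translating by $\pm(\psi_1/N,\psi_1/N)$ and applying $L_{-1}$ yields the translation by $\pm(\psi_1/N,0)$. To obtain (I4), apply $\Delta_{1/N}$, translate by $\pm(\psi_i/N,0)$, and apply $\Delta_N$.

**Step 3: validity.** In scaled variables, only the construction of (I4) depends on $N$, and there the expansion by $N$ follows a contraction by $N$. So the inputs and outputs of all the elementary maps are bounded by some $B'\ge B$ that does not depend on $N$. For $N\ge B'/r$, the condition of Step 1 holds. ∎

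Call a finite family of pairwise disjoint rectangles *columnar* if any two of them have equal or disjoint projections on the $U$-axis. All rectangles here are closed, nondegenerate and axis-parallel, with rational corners.

**Lemma 3.** *Let $(R_j)_{j\le k}$ and $(R'_j)_{j\le k}$ be columnar. Some program without (I4) maps each $R_j$ onto $R'_j$ by the map that is increasing and affine in each coordinate separately.*

*Proof.* Programs can be inverted, so it suffices to treat $R'_j=[2j,2j+1]^2$.

Rectangles in the same column have disjoint $V$-projections. Apply (I2), with $h$ constant on each column, to make all the $V$-projections disjoint. Next apply $U\leftarrow U+h(V)$, with $h$ constant on each $V$-projection, to make the $U$-projections disjoint and ordered by $j$. A further instruction (I2) does the same for the $V$-projections.

So far each rectangle has only been translated. Increasing PL changes of $U$ and of $V$, affine on each projection, now send the $j$th rectangle onto $[2j,2j+1]^2$. ∎

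**Lemma 4.** *For a reversible machine as in the Fact, there are a program $F$ without (I4) and pairwise disjoint sets $Z_{\rm run},Z_{\rm acc},Z_{\rm rej}\subset[0,1]$, each a finite union of closed rational intervals, with the following property. From $\omega$ one can compute in polynomial time a rational point $\sigma_\omega$ such that $F^k(\sigma_\omega)\in[0,1]^2$ for all $k\ge0$. The first coordinate of $F^k(\sigma_\omega)$ lies in $Z_{\rm acc}$ or $Z_{\rm rej}$ if the machine has accepted or rejected, respectively, within $k$ steps. Otherwise it lies in $Z_{\rm run}$.*

*Proof.* We follow the encoding of [9]. Identify the $d$ tape letters with the digits $1,3,\dots,2d-1$ in base $b=2d+1$. Put $Y=[0,1]$ and $Y_a=[a/b,(a+1)/b]$. The intervals $Y_a$ are pairwise disjoint. An infinite word has the value
$$\langle a_0a_1\cdots\rangle=\sum_{j\ge0}a_jb^{-j-1}\in Y_{a_0}.$$

Add a new state $q^*$ for each final state $q$. For every state choose an increasing rational affine map $\kappa_q:Y\to Y$, so that the images are pairwise disjoint. Write $[q;X,X']$ for the rectangle $\kappa_q(X)\times X'$.

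Consider a configuration with state $q$. Let $\rho$ be the word read rightward from the scanned cell, and let $\rho'$ be the word read leftward from the cell to its left. Encode the configuration by $(\kappa_q\langle\rho\rangle,\langle\rho'\rangle)$. Let $\sigma_\omega$ encode the initial configuration. It is rational because both words are eventually blank.

A rule from $q$ to $q'$ acts on codes by the following coordinatewise increasing affine maps:
$$\begin{aligned}
\text{rewrite $a$ as $a'$:}\quad&[q;Y_a,Y]\to[q';Y_{a'},Y],\\
\text{move right:}\quad&[q;Y_a,Y]\to[q';Y,Y_a]\quad\text{for each }a,\\
\text{move left:}\quad&[q;Y,Y_a]\to[q';Y_a,Y]\quad\text{for each }a.
\end{aligned}$$
For each final state $q$, add the maps
$$[q;Y,Y]\to[q^*;Y,[2/3,1]],\qquad [q^*;Y,Y]\to[q^*;Y,[0,1/3]].$$

The source rectangles form a columnar family by determinism, and the targets do so by reversibility. Lemma 3 gives $F$. Let $Z_{\rm acc}$ be the union of $\kappa_q(Y)$ over $q\in\{q_{\rm acc},q_{\rm acc}^*\}$, and define $Z_{\rm rej}$ likewise. Let $Z_{\rm run}$ be the union of the remaining intervals $\kappa_q(Y)$. ∎

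### D. The Cost of Alternating Platoons

One more block turns the offset into cost. Let $N=2n+2\ge8$. The block $\Pi_N$ has $2N$ phases, each of nominal length 30. Time is measured from its nominal start.

- The first two phases have volumes $(2,2)$ and $(0,25)$, and $\alpha_1=0$ on $[29,60]$.
- On $I=[60,60(N-1)]$, windows included, $\alpha_i=1$ during the nominal phases of road $i$, and $\alpha_i=0$ otherwise.
- The last two phases have volumes $(2,5)$ and $(2,28)$.

The successive values of $\bar x_2$ are $3,5,0,\dots,0,5,3$.

**Lemma 5.** *Let $\theta\in\Theta$.*

*(a) Suppose $\Pi_N$ is entered with $x_1\le8$ and offset $(u,v)$. Put $m=|u|+N(|\varphi_1|+|\varphi_2|)$, and assume that $0<v\le1/20$ and $4m\le v$. Then neither queue exceeds $8$, the final offset is $(u+N\varphi_1+N\varphi_2,\ v+N\varphi_1)$, and*
$$v/2\le x_1+x_2\le4v\quad\text{on }I.$$

*(b) Whatever the queue contents and the phase of the light at the start of $I$,*
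$$\int_I(x_1+x_2)\,dt\ \ge\ \min\{N,\ N^2\max_i|\varphi_i|\}.$$

*Proof.* (a) Consider the trajectory on which every GREEN phase has its maximum length. We show that no RED queue reaches 8 on it, so that it is the trajectory prescribed by (1).

By (4), the offsets at its switches satisfy $|u_k|\le m$ and $|v_k-v|\le m$ as long as queue 2 has not emptied. By (3), $|x_2-\bar x_2-v|\le2m\le v/2$ at each switch. Since $x_2$ is monotone between switches, it never empties, and $v/2\le x_2<6$ throughout. This also gives the final offset.

Each point of $I$ lies between two consecutive switches with $\bar x_2=0$, or within $m$ of such a switch. Hence $x_2\le v+3m\le2v$ on $I$.

Queue 1 empties in the first phase, so $x_1(60)=0$. Let $g_i$ be the indicator that road $i$ is GREEN. On $I$ we have $\alpha_1-g_1=-(\alpha_2-g_2)=-\dot x_2$. The reflection formula for a fluid queue gives
$$x_1(t)=\max_{60\le s\le t}\big(x_2(s)-x_2(t)\big)\le2v,\qquad t\in I.$$
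After $I$ we have $x_1\le2v+4+m<8$. This proves (a).

(b) On $I$ the total inflow rate is 1 and the total outflow rate is at most 1. So $x_1+x_2$ is nondecreasing there. Let $\delta$ be its value at the midpoint of $I$. Each half of $I$ has length $60n$, so the integral is at least $60n\delta$. If $\delta\ge1$, we are done.

Suppose $\delta<1$, and shift time so that the first half of $I$ is $[0,60n]$. Both queues are at most $\delta$ there. In a nominal phase $[30k,30k+30]$, the road that receives traffic must be GREEN throughout $(30k+\delta,\,30k+30-\delta)$. Otherwise one of its RED intervals, which last at least 10, would overlap the phase for longer than $\delta$, and its queue would exceed $\delta$.

Hence, for $1\le k\le2n-1$, there is exactly one switch $s_k$ within $\delta$ of $30k$, and these switches are consecutive. No threshold is reached, so $[s_1,s_{2n-1}]$ consists of $n-1$ GREEN phases of maximum length for each road. Therefore
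$$(n-1)\,|\varphi_1+\varphi_2|\le2\delta.$$

In this interval road $i$ receives at least $30(n-1)-2\delta$ units and discharges at most $(n-1)(30+\varphi_i)$. Its final content is at most $\delta$, so $(n-1)\varphi_i\ge-3\delta$ for $i=1,2$. Together these bounds give $(n-1)\max_i|\varphi_i|\le5\delta$. Since $n\ge3N/8$ and $n-1\ge N/4$,
$$60n\delta\ge12n(n-1)\max_i|\varphi_i|\ge N^2\max_i|\varphi_i|.\qquad∎$$

## IV. Lower Bounds

**Theorem 1.** *Fix an integer $K\ge1$ and a deterministic Turing machine $\mathcal T$. There are an integer $P$, a rational $\eta>0$, two boxes $\Theta^+,\Theta^-\subset\Theta$ with nonempty interior, and a polynomial-time map from words $\omega$ to profiles of period $P$, such that the following hold.*

1. *For $\theta\in\Theta^+\cup\Theta^-$, neither queue ever exceeds $8$.*
2. *If $\mathcal T$ runs forever on $\omega$, then $J\le\eta$ on $\Theta^-$, and $J(\theta)\ge K\eta$ for every $\theta\in\Theta$ with $\theta_{1,2}\ge30$.*
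3. *If $\mathcal T$ accepts $\omega$, then $J\le\eta$ on $\Theta^+$, and $J(\theta)\ge K\eta$ for every $\theta\in\Theta$ with $\theta_{1,2}\le30$.*
4. *If $\mathcal T$ rejects $\omega$, then $J(\theta)\ge K\eta$ for every $\theta\in\Theta$.*

*Statement 2 also holds for $J_{HP}$, for every integer $H\ge1$. Statements 3 and 4 hold for $J_{HP}$ once $H$ exceeds a fixed polynomial in $|\omega|$ and the running time of $\mathcal T$ on $\omega$.*

*Proof.* Apply the Fact and Lemma 4 to $\mathcal T$. Let $\Lambda\ge4$ be an integer, to be chosen below. Take a PL function $\chi$ equal to $-1$ on $Z_{\rm run}$, to $1$ on $Z_{\rm acc}$, and to $2\Lambda$ on $Z_{\rm rej}$.

**Step 1: comparing $\theta$ with the status of the machine.** Let $G$ be the following program, read line by line:
$$\begin{aligned}
&V\leftarrow V+\Lambda(\psi_1-\chi(U));\\
&(U,V)\leftarrow(-V,U);\quad V\leftarrow V+|U|;\quad U\leftarrow U/(4\Lambda^2);\\
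&U\leftarrow U+\psi_2;\quad V\leftarrow V+4|U|+14;\quad U\leftarrow U-\psi_2.
\end{aligned}$$
To add $\Lambda\psi_1$ to $V$, we divide $V$ by $\Lambda$, add $\psi_1$, and multiply by $\Lambda$. So the number of instructions in $G$ does not depend on $\Lambda$.

Let the input be $(U_0,V_0)=F^k(\sigma_\omega)$. Put $\chi_k=\chi(U_0)$ and $X_k=|\psi_1-\chi_k|$. Assume that
$$|\psi_1|\le\Lambda,\qquad|\psi_2|\le\Lambda.\tag{5}$$
Then $X_k\le3\Lambda$ and $|\psi_1|\le X_k+1$. When $\chi_k=2\Lambda$, the second inequality holds because $X_k\ge\Lambda$.

After the second line of $G$ we have $|U|\le1$ and $-1\le V-\Lambda X_k\le2$. The third line leaves $U$ unchanged and adds to $V$ an amount between $4|\psi_2|+10$ and $4|\psi_2|+18$. The output therefore satisfies
$$|U|\le1,\qquad 9\le V-\Lambda X_k-4|\psi_2|\le20.\tag{6}$$
In particular,
$$4\big(|U|+|\psi_1|+|\psi_2|\big)\le V\le3\Lambda^2+4\Lambda+20.\tag{7}$$

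**Step 2: the profile.** One period consists of three parts:

- (i) the blocks for the program "add $\sigma_\omega$; apply $F$; apply $G$";
- (ii) the block $\Pi_N$;
- (iii) the blocks for the program "subtract $(\psi_1+\psi_2,\psi_1)$; apply $G^{-1}$; subtract $\sigma_\omega$".

By Lemma 2, the part of a period outside $I$ has length at most an integer $\ell_0$ that depends only on $\mathcal T$. Set
$$C=16\ell_0+6000,\qquad \Lambda=2K(C+1).$$
Then choose an even $N\ge20(3\Lambda^2+4\Lambda+20)$ so large that Lemma 2 applies to both programs with $B=3\Lambda^2+5\Lambda+20$. Let $P$ be the resulting period, and put $\eta=(C+1)/P$.

The word $\omega$ enters only through the translations by $\pm\sigma_\omega\in[-1,1]^2$. In the proof of Lemma 2, these translations use the same sequence of block types for every $\omega$, and their intermediate values are bounded uniformly in $\omega$. So $N$, $P$ and $\eta$ can be taken independent of $\omega$. Only a fixed number of blocks $\mathsf W_f$, each with $f$ affine, depend on $\omega$. The profile is therefore computable in polynomial time.

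Suppose (5) holds. We claim that the $k$th period starts with scaled offset $F^{k-1}(\sigma_\omega)-\sigma_\omega$. This is true for $k=1$. If it is true for $k$, part (i) produces $G(F^k(\sigma_\omega))$. By (6), (7) and the choice of $N$, Lemma 5(a) applies, and part (ii) adds $(\psi_1+\psi_2,\psi_1)$. Part (iii) then leaves $F^k(\sigma_\omega)-\sigma_\omega$. This proves the claim, and it shows that neither queue ever exceeds 8.

**Step 3: the cost of one period.** Let
$$c_k(\theta)=\int_{(k-1)P}^{kP}(x_1+x_2)\,dt.$$
The length of $I$ is between $30N$ and $60N$. If (5) holds, Lemma 5(a) gives
$$15V\le c_k(\theta)\le16\ell_0+240V,\tag{8}$$
with $V$ as in (6). If (5) fails, Lemma 5(b) gives $c_k(\theta)\ge\Lambda$ for every $k$, because $N\ge\Lambda$. Consequently,
$$c_k(\theta)\ge\Lambda\quad\text{whenever (5) fails or }X_k\ge1.$$
This covers every $\theta$ with $\theta_{1,2}\ge30$ when $\chi_k=-1$. It covers every $\theta$ with $\theta_{1,2}\le30$ when $\chi_k=1$, and all of $\Theta$ when $\chi_k=2\Lambda$.

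Now define
$$\Theta^\pm=\{\theta\in\Theta:\ |\psi_1\mp1|\le1/\Lambda,\ \ |\psi_2|\le1\}.$$
Both boxes satisfy (5), which proves statement 1. If $\chi_k=\pm1$ and $\theta\in\Theta^\pm$ with the same sign, then $V\le25$ by (6). Hence $c_k(\theta)\le C$ by (8).

**Step 4: averaging.** If $\mathcal T$ runs forever, then $\chi_k=-1$ for all $k$. Statement 2 follows for every $J_{HP}$.

Otherwise, let the reversible machine halt after $k_0$ steps, and take $H\ge16Pk_0$. At least half of the first $H$ periods have the final value of $\chi_k$. Thus $J_{HP}\ge\Lambda/(2P)=K\eta$ on the sets named in the lower bounds of statements 3 and 4. On $\Theta^+$ every period costs at most $16P$. So, if the machine accepts,
$$J_{HP}\le\frac{16Pk_0+HC}{HP}\le\eta\quad\text{on }\Theta^+.$$

Finally, $TJ_T$ is nondecreasing in $T$, so $J=\limsup_HJ_{HP}$. ∎

**Corollary 1.** *For every $K\ge1$, no algorithm solves $K$-tuning, and no algorithm solves $K$-evaluation. Each problem stays unsolvable on profiles of one fixed period, which depends on $K$. Tuning stays unsolvable when one of two fixed boxes is known to meet the target.*

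*Proof.* Use Theorem 1 with $K+1$ in place of $K$. Let $\mathcal T$ simulate the computation described by $\omega$ and accept if it halts. For every $\omega$, one of $\Theta^+$ and $\Theta^-$ meets the target $\eta$. A parameter with $J(\theta)\le K\eta$ has $\theta_{1,2}>30$ if the computation halts, and $\theta_{1,2}<30$ if it does not. A tuning algorithm would therefore decide the halting problem.

For evaluation, let $\mathcal T$ reject instead of accepting. Then $J^*\ge(K+1)\eta$ if the computation halts, and $J^*\le\eta$ otherwise. ∎

An algorithm that knows the profile can generate any sample path of finite length. Corollary 1 therefore covers the IPA iteration of [1], with any computable choice of step sizes, observation intervals, restarts and stopping rule. It also covers exhaustive search with a computable grid and simulation length.

**Corollary 2.** *For every $K\ge1$, finite-horizon $K$-tuning and $K$-evaluation, with $T$ in binary, are EXPTIME-hard. In particular, neither has a polynomial-time algorithm.*

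*Proof.* Given a language in EXPTIME, choose $\mathcal T$ to halt in exponential time on its members and to run forever on all other words. By the last part of Theorem 1, the two reductions above work with $T=2^{p(|\omega|)}P$ for a suitable polynomial $p$. This horizon has polynomially many bits. The final assertion follows from the time hierarchy theorem. ∎

For long-run tuning, the lower bound is exact.

**Proposition 1.** *For $K\ge2$, $K$-tuning is solvable with an oracle for the halting problem. It is therefore equivalent to that problem.*

*Proof.* For rational $\theta$, the trajectory is piecewise linear. On a bounded interval it has finitely many breakpoints, which are rational and can be computed in order. So $J_T(\theta)$ is a computable rational number for every integer $T\ge1$.

Enumerate the pairs $(\theta,T_0)$ with $\theta\in\Theta$ rational and $T_0$ a positive integer. For each pair, ask the oracle whether some integer $T\ge T_0$ has $J_T(\theta)>2\eta$. By the promise, the answer is negative for some pair. That pair has $J(\theta)\le2\eta\le K\eta$. The converse reduction is given in the proof of Corollary 1. ∎

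It is useful to compare this with static control, where $\theta_{i,1}=\theta_{i,2}$. For rational static $\theta$, the light and the profile have a common period. Over that period each queue evolves by a map $x\mapsto\max(x+a,b)$ with computable rational $a$ and $b$. If $a>0$ for either queue, then $J(\theta)=\infty$. Otherwise the trajectory becomes periodic after a computable time. So the long-run cost of a rational static setting can be computed exactly. With the two threshold bits, statements 2 and 3 of Theorem 1 show that the cost of a given rational setting cannot be approximated within any constant factor.

## V. Conclusions and Future Work

The quasi-dynamic controller of [1] can carry out arbitrary computations at a single intersection. As a result, no tuning algorithm has a constant-factor guarantee for the long-run cost on a class of traffic models that contains all periodic profiles. The obstruction is present with a known model and no estimation error, so improving the gradient estimator cannot remove it.

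These are worst-case results for the fluid model, with $\theta$ held constant when its cost is measured. The construction tolerates small changes in the green times. It does, however, use exact arrival volumes, a prescribed initial state and long stretches of traffic at capacity. It does not rule out guarantees for Poisson or other rapidly mixing traffic. The boxes $\Theta^+$ and $\Theta^-$ are close to each other, so the bounds concern cost rather than distance to an optimal parameter.

It remains to determine how the complexity of tuning depends on the level of noise in the arrivals. A second question is whether the problem stays undecidable when the thresholds are also tuned, as in [2].
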